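\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cd}{\stackrel{\mathscr{D}}{\rightarrow}}
\newcommand{\T}{\widehat{\mathscr{T}}}
\newcommand{\Kinf}{\Vert K\Vert_\infty}

\begin{document}

\begin{center}
{\Large \textbf{Weights that keep the generalized maximum mean discrepancy test valid under serial dependence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Balogoun, Nkiet and Ogouyandjou made the empirical generalized maximum mean discrepancy of i.i.d.\ samples asymptotically normal by inserting deterministic weights in it. We determine all the weights for which their test keeps its asymptotic level, without any correction, for stationary samples that have a trivial past tail and whose empirical mean embeddings converge faster than $n^{-1/4}$. Alternating signs fail, and so does almost every sequence of signs, whereas the Rudin--Shapiro signs succeed. On this class, which allows long memory, the resulting test has the optimal separation rate. We also characterize the arrays whose weighted sums are asymptotically normal, with the marginal variance, for every square integrable stationary sequence with trivial past tail. No array has this property for all weakly mixing sequences.

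\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 62G10, 60F05, 60G10, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Generalized maximum mean discrepancy; Long memory; Rudin--Shapiro sequence.

\section{Introduction}

\noindent The generalized maximum mean discrepancy (GMMD) extends to several distributions the kernel distance of Gretton et al.\ (2012). Building on Ahmad (1993) and Makigusa and Naito (2020), Balogoun et al.\ (2020) weighted the cross terms of its empirical version and obtained a homogeneity test with normal critical values. They allow a large family of weights. For i.i.d.\ samples the choice within this family hardly matters, since only the limiting mean square of the weights enters the limit law. But the weights are attached to the order of the observations, and this order carries information when the samples are time series. We therefore ask: \emph{for which weights does the same test, with the same variance estimator, remain valid under unknown serial dependence?}

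Kernel tests for time series usually need a new calibration and a rate of weak dependence. The wild bootstrap two-sample test of Chwialkowski et al.\ (2014), based on Leucht and Neumann (2013), uses a block length and $\tau$-dependence coefficients of order $h^{-6-\epsilon}$ at lag $h$. The resampling-free tests of Ghoshal and Shao (2026) are justified under strong mixing with a rate. Central limit theorems for deterministically weighted sums are known under a summability condition on martingale projections (Hannan, 1973), under mixing or association conditions (Peligrad and Utev, 1997), and for linear processes (Abadir et al., 2014). The result closest to ours is that of Peligrad and Wu (2010); see Bj\"orklund (2026) for random measures. It covers all square integrable stationary sequences with trivial past tail, and gives asymptotic normality of the Fourier transform at almost every frequency. There, the exceptional frequencies depend on the sequence and the limiting variance involves its spectral density, so no fixed choice of weights is provided.

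In this paper we answer the question by a necessary and sufficient condition, and we give explicit weights that satisfy it. We also obtain a central limit theorem in which one fixed sequence of signs serves all stationary sequences with trivial past tail, and we find all the arrays with this property. Two of the underlying ideas are known: randomized contrasts are insensitive to long-range correlation (K\"unsch et al., 1993), and uniform bounds on exponential sums control weighted ergodic sums (see Durand and Schneider, 2002). Section 2 describes the test and the class of samples, Section 3 states the results, and Section 4 contains the proofs.

\section{The weighted test and dependent samples}

\noindent Let $\mathcal H$ be a separable reproducing kernel Hilbert space of real functions on a metric space $\mathcal X$, with inner product $\langle\cdot,\cdot\rangle$, norm $\Vert\cdot\Vert$ and measurable kernel $K$. Fix $s\geq2$. A \emph{configuration} consists of $s$ mutually independent, strictly stationary sequences $X^{(j)}=(X^{(j)}_t)_{t\in\mathbb Z}$ in $\mathcal X$. We denote by $\mathbb P_j$ the law of $X^{(j)}_0$ and put $m_j=\E K(X_0^{(j)},\cdot)$. One observes $X^{(j)}_1,\dots,X^{(j)}_{n_j}$, where the $n_j$ are functions of $n=\sum_jn_j$. We assume:

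\bigskip

\noindent$(\mathscr A_1):$ $K$ is not constant and $\Kinf=\sup_{x,y}|K(x,y)|<+\infty$.

\medskip

\noindent$(\mathscr A_2):$ $\pi_j=n_j/n\to\rho_j\in]0,1[$, and $n_1$ takes all large integer values.

\bigskip

\noindent The last requirement holds for $n_1=[n\rho_1]$ and is only used for counterexamples. The weights are positive numbers $(k_{t,r})_{1\leq t\leq r}$ subject to the conditions of Balogoun et al.\ (2020):

\bigskip

\noindent$(\mathscr A_3):$ $\sup_r|\sum_{t=1}^r(k_{t,r}-1)|<+\infty$.

\medskip

\noindent$(\mathscr A_4):$ $\sup_{t,r}k_{t,r}<+\infty$.

\medskip

\noindent$(\mathscr A_5):$ $r^{-1}\sum_{t=1}^rk_{t,r}^2\to1+\kappa^2$ for some $\kappa>0$.

\bigskip

\noindent The squared GMMD is $\mathscr T=\sum_j\sum_{\ell\neq j}\rho_\ell\Vert m_j-m_\ell\Vert^2$. With $\widehat m_j=n_j^{-1}\sum_{t=1}^{n_j}K(X_t^{(j)},\cdot)$, its plug-in estimator is $\T_n=\sum_j\sum_{\ell\neq j}\pi_\ell\Vert\widehat m_j-\widehat m_\ell\Vert^2$, and the weighted estimator is
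\[
\T_{n,k}=\T_n-\sum_{j=1}^s\sum_{\ell\neq j}\frac{2\pi_\ell}{n_j}\sum_{t=1}^{n_j}(k_{t,n_j}-1)\,\widehat m_\ell(X_t^{(j)}).
\]
Put $\widehat m=\sum_j\pi_j\widehat m_j$, let $\widehat\nu_j^2$ be the empirical variance of the values $\widehat m(X_t^{(j)})$, $1\leq t\leq n_j$, and let
\[
\widehat\nu^2=\sum_{j=1}^s\pi_j\widehat\nu_j^2,\qquad
\widehat\sigma^2=4\kappa^2\widehat\nu^2\sum_{j=1}^s\frac{(1-\pi_j)^2}{\pi_j},\qquad
Z_n=\frac{\sqrt n\,\T_{n,k}}{\widehat\sigma}.
\]
(This is the normalization given by Theorem 1 of Balogoun et al.\ (2020); their Remark 1 and Proposition 2 print the factor $4$ twice.) Fix $\alpha\in]0,1/2[$ and let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. The \emph{weighted test} rejects $\mathscr H_0:\mathbb P_1=\dots=\mathbb P_s$ when $\sqrt n\,\T_{n,k}>z_\alpha\widehat\sigma$. Under $\mathscr H_0$, we write $m$ for the common embedding and $\nu^2=Var(m(X_0^{(1)}))$. For i.i.d.\ samples with $\nu>0$, the cited paper gives $Z_n\cd\mathcal N(0,1)$.

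To measure the memory of a square integrable stationary sequence $\xi$ in a Hilbert space, we put
\[
v_r(\xi)=r^{1/2}\,\E\Big\Vert\frac1r\sum_{t=1}^r(\xi_t-\E\xi_0)\Big\Vert^2,\qquad N(\xi)=\sup_{r\geq1}v_r(\xi)^{1/2}.
\]
For a sequence $X$ in $\mathcal X$, $v_r(X)$ and $N(X)$ refer to $\xi_t=K(X_t,\cdot)$.

\bigskip

\noindent\textbf{Definition 1.} \textsl{A stationary sequence $X$ is regular if $\bigcap_t\sigma(X_u:u\leq t)$ is trivial. It is admissible if, moreover, $v_r(X)\to0$. The null class $\mathscr C_0$ is the set of configurations of admissible sequences that satisfy $\mathscr H_0$ and $\nu>0$.}

\bigskip

\noindent Strongly mixing sequences are regular, whatever their rate. So are \emph{causal} sequences, by which we mean those of the form $F(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d.\ $\varepsilon_t$. Regular sequences are weakly mixing in the sense of ergodic theory, hence ergodic. The condition $v_r(X)\to0$ holds as soon as the trace of the autocovariance of $K(X_t,\cdot)$ at lag $h$ is $o(h^{-1/2})$. For instance, by Gebelein's inequality, $F(G_t)$ is admissible for every measurable $F$ when $G$ is a fractional Gaussian noise of Hurst index less than $3/4$.

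\section{Choice of the weights and asymptotic normality}

\noindent Put $a_{t,r}=(k_{t,r}-1)/(\kappa\sqrt r)$ for $1\leq t\leq r$, and $a_{t,r}=0$ otherwise. With $I_q=[2^{-q-1}\pi,2^{-q}\pi]$, define
\[
c_r(h)=\sum_ta_{t,r}a_{t+h,r},\quad W_r(\theta)=\sum_ta_{t,r}e^{\ii t\theta},\quad
\Lambda_r=\sum_{q\geq0}2^{-q/2}\max_{I_q}|W_r|^2,
\]
and consider the conditions

\bigskip

\noindent$(\mathscr W_1):$ $c_r(h)\to0$ as $r\to+\infty$, for every $h\geq1$.

\medskip

\noindent$(\mathscr W_2):$ $\sup_r\Lambda_r<+\infty$.

\begin{thm}\label{main}
Under $(\mathscr A_1)$ to $(\mathscr A_5)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $Z_n\cd\mathcal N(0,1)$ for every configuration in $\mathscr C_0$;
\item[(ii)] the rejection probability of the weighted test has upper limit at most $\alpha$ for every configuration in $\mathscr C_0$;
\item[(iii)] $(\mathscr W_1)$ and $(\mathscr W_2)$ hold.
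\end{enumerate}
If $(\mathscr W_2)$ fails, then every marginal law with $\nu>0$ is that of a configuration in $\mathscr C_0$ whose rejection probability tends to $1/2$ along a subsequence.
\end{thm}

\noindent To give examples, fix $\gamma\in]0,1]$ and associate with a sequence of signs $(\varepsilon_t)_{t\geq1}$ the weights
\begin{equation}\label{signs}
k_{t,r}=1+\frac\gamma2(\varepsilon_t-\overline\varepsilon_r),\qquad\overline\varepsilon_r=\frac1r\sum_{t=1}^r\varepsilon_t.
\end{equation}
The Rudin--Shapiro sequence (Shapiro, 1951; Rudin, 1959) is the limit of the words $A_L$ defined by $A_0=B_0=(1)$, $A_{L+1}=(A_L,B_L)$ and $B_{L+1}=(A_L,-B_L)$.

\begin{prop}\label{ex}
(a) For the Rudin--Shapiro sequence, the weights (\ref{signs}) satisfy $(\mathscr A_3)$ to $(\mathscr A_5)$, $(\mathscr W_1)$ and $(\mathscr W_2)$, and $|W_r|\leq10$.

\noindent(b) Ahmad's weights $1+(-1)^t\gamma$ violate $(\mathscr W_1)$ and $(\mathscr W_2)$.

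\noindent(c) For almost every sequence of independent fair signs, the weights (\ref{signs}) satisfy $(\mathscr A_3)$ to $(\mathscr A_5)$ and $(\mathscr W_1)$, but violate $(\mathscr W_2)$.
\end{prop}

\noindent\textbf{Remark 1.} In (c) the signs are drawn once and then fixed, and the configuration that defeats the test depends on them. Nothing is asserted about the level averaged over the signs.

\bigskip

\noindent There is a counterpart of Theorem \ref{main} with no kernel and no restriction on the memory. For any real array $(a_{t,r})_{1\leq t\leq r}$, define $c_r$ and $W_r$ as above, put $a_r^*=\max_t|a_{t,r}|$ and $S_r(Y)=\sum_ta_{t,r}Y_t$, and consider the property
\begin{equation}\label{clt}
S_r(Y)\cd\mathcal N(0,\E Y_0^2).
\end{equation}

\begin{thm}\label{univ}
(a) A real array satisfies (\ref{clt}) for every centered, square integrable, regular real sequence $Y$ if, and only if,
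\[
a_r^*\to0,\qquad c_r(0)\to1,\qquad c_r(h)\to0\ \ (h\geq1),\qquad\sup_{r,\theta}|W_r(\theta)|<+\infty.
\]
This is the case for $a_{t,r}=\varepsilon_t/\sqrt r$ with the Rudin--Shapiro signs.

\noindent(b) No real array satisfies (\ref{clt}) for every centered, bounded, weakly mixing sequence $Y$.
\end{thm}

\noindent The next result explains the two requirements of Definition 1.

\begin{prop}\label{sharp}
Assume $(\mathscr A_1)$ to $(\mathscr A_5)$.

\noindent(a) Suppose that $(\mathscr W_1)$ holds and that the $W_r$ are uniformly bounded. For regular samples satisfying $\mathscr H_0$ and $\nu>0$, we have $Z_n\cd\mathcal N(0,1)$ if, and only if, $\Vert\widehat m_j-\widehat m_\ell\Vert=o_P(n^{-1/4})$ for all $j,\ell$.

\noindent(b) Whatever the weights, there are weakly mixing samples satisfying $\mathscr H_0$, $\nu>0$ and $v_r(X^{(j)})\to0$ for which $Z_n$ does not converge to $\mathcal N(0,1)$.
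\end{prop}

\noindent Finally, we consider power. Fix $R\geq(2\Kinf)^{1/2}$, and let $\mathscr C(\delta)$ be the set of configurations of admissible sequences with $\max_jN(X^{(j)})\leq R$ and $\mathscr T\geq\delta^2$.

\begin{thm}\label{rate}
Assume $(\mathscr A_1)$ to $(\mathscr A_5)$, and let $\delta_n>0$.

\noindent(a) If $(\mathscr W_2)$ holds and $n^{1/4}\delta_n\to+\infty$, the power of the weighted test tends to $1$ uniformly on $\mathscr C(\delta_n)$.

\noindent(b) If $n^{1/4}\delta_n\to0$, any possibly randomized tests $\varphi_n$ with $\limsup\E\varphi_n\leq\alpha$ at each point of $\mathscr C_0$ satisfy $\liminf_n\inf_{\mathscr C(\delta_n)}\E\varphi_n\leq\alpha$.
\end{thm}

\noindent\textbf{Remark 2.} For i.i.d.\ samples, $n^{-1/4}$ is slower than the rate $n^{-1/2}$ of the unweighted kernel test. Theorem \ref{rate} shows that it is the minimax rate on the present class. The statements about the level are pointwise on $\mathscr C_0$, and we do not claim asymptotic normality under dependent alternatives. We also leave open whether some array satisfies (\ref{clt}) for all sequences that are mixing in the sense of ergodic theory.

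\section{Proofs}

\subsection{Preliminary results}

\noindent Assumptions $(\mathscr A_3)$ to $(\mathscr A_5)$ give
\begin{equation}\label{basic}
a_r^*=O(r^{-1/2}),\qquad c_r(0)\to1,\qquad\sum_ta_{t,r}\to0.
\end{equation}
If $\xi$ is centered, stationary and square integrable in a separable Hilbert space, then $\E\langle\xi_0,\xi_h\rangle=\int e^{\ii h\theta}d\mu(\theta)$ for a finite symmetric measure $\mu$ on $[-\pi,\pi]$. Hence
\begin{equation}\label{spec}
\E\Vert S_r(\xi)\Vert^2=\int|W_r|^2d\mu\leq\sup_\theta|W_r(\theta)|^2\,\E\Vert\xi_0\Vert^2.
\end{equation}
We write $\nabla g_t=g_t-g_{t-1}$ and use $\Vert\cdot\Vert_2$ for the $L^2$ norm. Comparing characteristic functions gives the following \emph{approximation principle}: $Y$ satisfies (\ref{clt}) if there are sequences $Y'$ satisfying (\ref{clt}) for which $\Vert Y_0-Y_0'\Vert_2+\sup_r\Vert S_r(Y-Y')\Vert_2$ is arbitrarily small.

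\begin{lem}\label{bound}
If $\xi$ is centered and $N(\xi)<+\infty$, then $\E\Vert S_r(\xi)\Vert^2\leq\frac{\pi^2}4\Lambda_rN(\xi)^2$.
\end{lem}

\noindent\textit{Proof.} We have $|L^{-1}\sum_{t=1}^Le^{\ii t\theta}|\geq2/\pi$ for $|\theta|\leq\pi/L$. Taking $L=2^q$ gives
\[
\mu([-2^{-q}\pi,2^{-q}\pi])\leq\frac{\pi^2}4\,2^{-q/2}N(\xi)^2.
\]
In particular $\mu(\{0\})=0$. It remains to split the integral in (\ref{spec}) over the sets $I_q\cup(-I_q)$. \hfill$\square$

\bigskip

\noindent Given a regular sequence $X$, put $\mathcal F_t=\sigma(X_u:u\leq t)$. Let $\mathcal L$ be the space of centered, square integrable real sequences $Y_t=y(X_t,X_{t-1},\dots)$. Let $\mathcal L_0$ be the subspace of those with $\E(Y_t|\mathcal F_{t-D})=0$ for some $D\geq1$. For $Y\in\mathcal L$, the sequence $Y^D_t=Y_t-\E(Y_t|\mathcal F_{t-D})$ lies in $\mathcal L_0$. By regularity and reverse martingale convergence,
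\begin{equation}\label{dense}
\Vert Y_0-Y_0^D\Vert_2=\Vert\E(Y_0|\mathcal F_{-D})\Vert_2\to0\quad\text{as }D\to+\infty.
\end{equation}
The next lemma is a triangular array version of a special case of Hannan (1973). We prove it for completeness.

\begin{lem}\label{mart}
Suppose that, along some sequence of values of $r$, we have $a_r^*\to0$, $c_r(0)\to1$ and $c_r(h)\to c(h)$ for all $h\geq1$. Then, along this sequence, every $Y\in\mathcal L_0$ satisfies
\[
S_r(Y)\cd\mathcal N\Big(0,\ \E Y_0^2+2\sum_{h\geq1}c(h)\,\E Y_0Y_h\Big).
\]
\end{lem}

\noindent\textit{Proof.} Since $\E Y_0Y_h=0$ for $h\geq D$, the stated variance is the limit of $\E S_r(Y)^2$. For $0\leq h<D$, put $d_t^h=\E(Y_{t+h}|\mathcal F_t)-\E(Y_{t+h}|\mathcal F_{t-1})$. Then $S_r(Y)$ is the sum of the martingale differences $\Delta_t=\sum_{h<D}a_{t+h,r}d_t^h$. With $J_t=\sum_h(d_t^h)^2$, we have $\Delta_t^2\leq J_t\sum_ha_{t+h,r}^2$. Thus, for $\epsilon>0$,
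\[
\sum_t\E\big(\Delta_t^2\,\mathbf 1_{|\Delta_t|>\epsilon}\big)\leq D\,c_r(0)\,\E\big(J_0\mathbf 1_{D(a_r^*)^2J_0>\epsilon^2}\big)\to0.
\]
Next, $\sum_t\E(\Delta_t^2|\mathcal F_{t-1})-\E S_r(Y)^2$ is a sum of $D^2$ terms $\sum_tb_{t,r}g_t$. Here $b_{t,r}=a_{t+h,r}a_{t+h',r}$, and $g$ is stationary, adapted, integrable and centered. Note that $\sum_t|b_{t,r}|\leq c_r(0)$ and $|b_{t,r}|\leq(a_r^*)^2$. If $g\in\mathcal L$, then for every $H$,
\[
\E\Big(\sum_tb_{t,r}g_t\Big)^2\leq(2H+1)(a_r^*)^2c_r(0)\,\E g_0^2+c_r(0)^2\sup_{u>H}|\E g_0g_u|.
\]
By (\ref{dense}), $\E g_0g_u\to0$, so the left side tends to $0$. For integrable $g$, truncation and the bound on $\sum_t|b_{t,r}|$ give $\sum_tb_{t,r}g_t\to0$ in $L^1$. So the Lindeberg condition holds and the sum of conditional variances converges in probability to the stated constant. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. \hfill$\square$

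\begin{lem}\label{long}
Under (\ref{basic}), $(\mathscr W_1)$ and $(\mathscr W_2)$, every $Y\in\mathcal L$ with $v_r(Y)\to0$ satisfies (\ref{clt}).
\end{lem}

\noindent\textit{Proof.} On centered sequences, $N$ satisfies the triangle inequality and dominates the $L^2$ norm of a single term. By Lemmas \ref{bound} and \ref{mart} and the approximation principle, it suffices to find $Y'\in\mathcal L_0$ with $N(Y-Y')$ arbitrarily small. Put
\[
M_t=\frac1L\sum_{p=0}^{L-1}Y_{t-p},\qquad g_t=\sum_{p=0}^{L-1}\Big(1-\frac{p+1}L\Big)Y_{t-p},
\]
so that $Y=M+\nabla g$ and $g\in\mathcal L$. The mean of $M_1,\dots,M_r$ is an average of means of $r$ consecutive terms of $Y$, and also an average of means of $L$ consecutive terms. Therefore $v_r(M)\leq\min\{v_r(Y),(r/L)^{1/2}v_L(Y)\}$. Moreover, telescoping gives $N(\nabla f)\leq2\Vert f_0\Vert_2$ for any stationary $f$. Taking $Y'=\nabla g^D\in\mathcal L_0$, we get
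\[
N(Y-Y')\leq\sup_{r\geq L}v_r(Y)^{1/2}+2\Vert g_0-g_0^D\Vert_2.
\]
Choose $L$ large, and then $D$ large. \hfill$\square$

\bigskip

\noindent Put $\xi_t^{(j)}=K(X_t^{(j)},\cdot)-m_j$ and, under $\mathscr H_0$, $Y_t^{(j)}=\langle\xi_t^{(j)},m\rangle$, which has variance $\nu^2$. Let $w_j>0$ be proportional to $(1-\rho_j)\rho_j^{-1/2}$, with $\sum_jw_j^2=1$.

\begin{lem}\label{exp}
Uniformly over all configurations and all outcomes,
\begin{equation}\label{e1}
\sqrt n\,\T_{n,k}=\sqrt n\,\T_n-2\kappa\sum_{j=1}^s\pi_j^{-1/2}\big\langle S_{n_j}(\xi^{(j)}),\widehat m-\pi_j\widehat m_j\big\rangle+o(1).
\end{equation}
If the samples are ergodic, $\mathscr H_0$ holds, $\nu>0$ and $\Vert S_{n_j}(\xi^{(j)})\Vert=O_P(1)$ for all $j$, then
\begin{equation}\label{e2}
Z_n=\frac{\sqrt n\,\T_n}{\widehat\sigma}-\frac1\nu\sum_{j=1}^sw_jS_{n_j}(Y^{(j)})+o_P(1),
\end{equation}
and $\widehat\sigma$ converges in probability to a positive constant. Finally, under $\mathscr H_0$, $\sqrt n\,\T_n=o_P(1)$ whenever $v_r(X^{(j)})\to0$ for all $j$.
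\end{lem}

\noindent\textit{Proof.} Formula (\ref{e1}) is exact, with no remainder, if $m_j\sum_ta_{t,n_j}$ is added to $S_{n_j}(\xi^{(j)})$. This term is negligible by (\ref{basic}), since all embeddings have norm at most $\Kinf^{1/2}$. In the setting of (\ref{e2}), the ergodic theorem gives $\widehat m_j\to m$ in $\mathcal H$. Hence $\widehat m\to m$ uniformly on $\mathcal X$, and the ergodic theorem then gives $\widehat\nu\to\nu$. Substituting in (\ref{e1}) yields (\ref{e2}). The last claim follows from $\E\Vert\widehat m_j-m\Vert^2=n_j^{-1/2}v_{n_j}(X^{(j)})$. \hfill$\square$

\bigskip

\noindent All our counterexamples come from the following construction. Fix a law $\mathbb P$ with embedding $m$ and $\nu>0$. Such a law exists. Indeed, by $(\mathscr A_1)$ there are $x,y$ with $K(x,\cdot)\neq K(y,\cdot)$, and for the law with masses $p$ and $1-p$ at these points, $m(x)-m(y)$ is a non-constant affine function of $p$. Put
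\[
f=\frac{m-\Vert m\Vert^2}{2\Kinf},\qquad\psi=\int f(x)K(x,\cdot)\,d\mathbb P(x),\qquad\beta=\langle\psi,m\rangle=\frac{\nu^2}{2\Kinf}>0.
\]
Since $|f|\leq1$ and $\int f\,d\mathbb P=0$, the measure $\mathbb Q_z=(1+zf)\mathbb P$ is a probability for $|z|\leq1$. Its embedding is $m+z\psi$.

Let $\eta$ be a stationary sequence in $[-1,1]$. Take three i.i.d.\ sequences $X^+$, $X^-$ and $U$, independent of each other and of $\eta$, with laws $\mathbb Q_1$, $\mathbb Q_{-1}$ and the uniform law on $[0,1]$. Put $X_t^\eta=X_t^+$ if $U_t\leq(1+\eta_t)/2$, and $X_t^\eta=X_t^-$ otherwise. Given $\eta$, the $X_t^\eta$ are independent with laws $\mathbb Q_{\eta_t}$. Hence $X^\eta$ has marginal law $\mathbb Q_{\E\eta_0}$, and
\begin{equation}\label{mod}
K(X_t^\eta,\cdot)=m+\eta_t\psi+e_t,\qquad v_r(X^\eta)\leq\Kinf\big(v_r(\eta)+r^{-1/2}\big),
\end{equation}
where the $e_t$ are bounded and, given $\eta$, independent and centered. If $\eta$ is causal, or weakly mixing, so is $X^\eta$. We denote by $\mathbf X^\eta$ the configuration whose first sample is $X^\eta$ and whose other samples are i.i.d.\ with law $\mathbb P$.

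The last two lemmas supply suitable sequences $\eta$, for an arbitrary real array. The first is a probabilistic form of the gliding hump argument of summability theory.

\begin{lem}\label{res}
For each $l\geq1$, let there be given an integer $r_l$ and finitely many pairs $(b_{l,q},\theta_{l,q})\in[0,1]\times[0,\pi]$. Suppose that $\sum_{l,q}b_{l,q}\leq1$ and
\[
\Gamma_l^2:=\sum_qb_{l,q}^2|W_{r_l}(\theta_{l,q})|^2\to+\infty.
\]
Then there is a causal sequence $\eta$ in $[-1,1]$, with the same law as $-\eta$, such that $|S_{r_l}(\eta)|\to+\infty$ in probability and, with the convention $\pi/0=+\infty$,
\begin{equation}\label{mem}
v_r(\eta)\leq\sum_{l,q}b_{l,q}^2\,r^{1/2}\min\{1,\pi/(r\theta_{l,q})\}.
\end{equation}
\end{lem}

\noindent\textit{Proof.} Independently for each $(l,q)$, take a stationary phase $\Phi_t^{l,q}$ which, at each time, is redrawn uniformly on $[0,2\pi[$ with probability $p_l>0$, and otherwise increases by $\theta_{l,q}$ modulo $2\pi$. Choose $p_l$ so small that, with probability at least $1-1/l$, no phase of level $l$ is redrawn at the times $1,\dots,r_l$. Put $\eta_t=\sum_{l,q}b_{l,q}\cos\Phi_t^{l,q}$. This sequence is causal and symmetric.

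Given the redrawing times, $\sum_{t=1}^r\cos\Phi_t^{l,q}$ splits into independent centered sums over the stretches between them. The sum over a stretch of length $L$ is bounded by both $L$ and $\pi/\theta_{l,q}$, so its square is at most $L\min\{r,\pi/\theta_{l,q}\}$. This gives (\ref{mem}).

Given that no phase of level $l$ is redrawn at the times $1,\dots,r_l$, the contribution of this level to $S_{r_l}(\eta)$ has the law of $\sum_qu_q\cos\Theta_q$. Here $u_q=b_{l,q}|W_{r_l}(\theta_{l,q})|$ and the $\Theta_q$ are independent uniform phases. The largest mass that this law gives to an interval of fixed length tends to $0$ as $l\to+\infty$. If some $u_q\geq\Gamma_l^{1/2}$, this follows from the continuity of the law of $\cos\Theta_q$. Otherwise it follows from the Berry--Esseen inequality, as the variance is $\Gamma_l^2/2$ and the Lyapunov ratio is $O(\Gamma_l^{-1/2})$. Adding the other levels, which are independent, cannot increase this largest mass. \hfill$\square$

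\begin{lem}\label{weak}
Suppose that $V_r(\theta)=(1-e^{-\ii\theta})W_r(\theta)$ satisfies $|V_r(\theta)|\leq C$ for all $r$ and $\theta$. Then there is a weakly mixing sequence $g$ in $[-1/2,1/2]$ such that $\nabla g$ does not satisfy (\ref{clt}).
\end{lem}

\noindent\textit{Proof.} Assume the contrary. By the identity in (\ref{spec}), $\Vert S_r(\nabla g)\Vert_2\leq C\Vert g_0\Vert_2$. Scaling, truncation and the approximation principle then show that $\nabla g$ satisfies (\ref{clt}) for every square integrable weakly mixing $g$. We construct such a $g$ on whose spectrum infinitely many $V_r$ are nearly constant.

Pass to a subsequence along which $V_r(\theta)$ has a limit $V(\theta)$ at each rational $\theta$, and fix $\epsilon>0$. We use the finite unions theorem of Hindman (1974): for any finite colouring of the nonempty finite sets of positive integers, there are pairwise disjoint sets $F_0,F_1,\dots$ whose nonempty finite unions all have the same colour. Partition the disc of radius $C$ into finitely many cells of diameter less than $\epsilon$, and colour $F$ by the cell containing $V(1+\sum_{p\in F}2^{-p})$. Put $x_j=\sum_{p\in F_j}2^{-p}$, $\theta_0=1+x_0$ and $c=V(\theta_0)$. Then $x_j>0$, $\sum_jx_j\leq1$, and
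\[
\Big|V\Big(\theta_0+\sum_{j\in J}x_j\Big)-c\Big|<\epsilon\quad\text{for every finite }J\subset\{1,2,\dots\}.
\]

Starting from $y_1=x_1$, we select $y_2,y_3,\dots$ among $x_2,x_3,\dots$ as follows. Given $y_1,\dots,y_l$, choose $r_l\geq l$ such that $|V_{r_l}-c|<\epsilon$ at the $2^l$ points $\theta_0+\sum_{j\leq l}\omega_jy_j$, $\omega_j\in\{0,1\}$. By continuity, this inequality persists within some distance $d_l>0$ of these points. Then choose $y_{l+1}<\min(y_l,d_l)/3$. We obtain $\sum_{j>l}y_j<\min(y_l,d_l)$. So the map $\omega\mapsto\theta_0+\sum_{j\geq1}\omega_jy_j$ is injective, its image $E$ lies in $[1,2]$, and $|V_{r_l}-c|<\epsilon$ on $E$ for every $l$.

Take the $\omega_j$ independent and uniform on $\{0,1\}$. Let $\mu_1$ be the law of $\theta_0+\sum_{j\text{ odd}}\omega_jy_j$, and $\mu_2$ the law of $\sum_{j\text{ even}}\omega_jy_j$. Let $G^1,G^2$ be independent, circularly symmetric, complex Gaussian stationary sequences with spectral measures $\mu_1,\mu_2$. These measures have no atom, so $G^1$ and $G^2$ are weakly mixing (see Cornfeld et al., 1982, Chapter 14). The same is then true of $H_t=G_t^1G_t^2$ and of $g_t=\mathrm{Re}\,H_t$. The spectral measure of $H$ is the probability $\mu=\mu_1*\mu_2$, which is carried by $E$. Hence
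\[
\E|S_{r_l}(\nabla H)-cH_0|^2=\int|V_{r_l}-c|^2d\mu\leq\epsilon^2,
\]
and $\tau^2:=\E(\nabla g_0)^2=\int(1-\cos\theta)\,d\mu\in[2/5,2]$.

Conditioning on $G_0^1$ shows that $\mathrm{Re}(cH_0)$ has characteristic function $(1+|c|^2\lambda^2/4)^{-1}$. Since $\nabla g$ satisfies (\ref{clt}),
\[
\big|e^{-\tau^2\lambda^2/2}-(1+|c|^2\lambda^2/4)^{-1}\big|\leq\epsilon|\lambda|\quad\text{for all }\lambda\in\mathbb R.
\]
Let $\epsilon\to0$ along a sequence for which $(|c|,\tau^2)$ converges in $[0,C]\times[2/5,2]$. In the limit, a non-degenerate Gaussian characteristic function equals a rational function, which is impossible. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

\noindent Assume (iii) and take a configuration in $\mathscr C_0$. Lemma \ref{bound} gives $\Vert S_{n_j}(\xi^{(j)})\Vert=O_P(1)$, so (\ref{e2}) holds and its first term is $o_P(1)$. Since $v_r(Y^{(j)})\leq\Vert m\Vert^2v_r(X^{(j)})$, Lemma \ref{long} gives $S_{n_j}(Y^{(j)})\cd\mathcal N(0,\nu^2)$. These $s$ sums are independent and $\sum_jw_j^2=1$, which proves (i). Clearly (i) implies (ii).

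Suppose now that $(\mathscr W_2)$ fails. As each $\Lambda_r$ is finite, we can choose integers $r_l\to+\infty$ and $Q_l$, and frequencies $\theta_{l,q}\in I_q$, such that
\[
\sum_{q=0}^{Q_l}2^{-q/2}|W_{r_l}(\theta_{l,q})|^2\geq8^l.
\]
Put $b_{l,q}=2^{-l-q/4}/7$ for $0\leq q\leq Q_l$. Then $\sum_{l,q}b_{l,q}\leq1$ and $\Gamma_l^2\geq2^l/49$. Let $\eta$ be given by Lemma \ref{res}. With $x_q=(2^{-q}r)^{1/2}$, inequality (\ref{mem}) gives
\[
v_r(\eta)\leq\sum_{l\geq1}4^{-l}\sum_{q=0}^{Q_l}\min\{x_q,2/x_q\}.
\]
The $x_q$ form a geometric progression of ratio $2^{-1/2}$, so the inner sum is bounded by an absolute constant. For fixed $l$ it tends to $0$ as $r\to+\infty$. Hence $v_r(\eta)\to0$, and $\mathbf X^\eta\in\mathscr C_0$ by (\ref{mod}).

Apply (\ref{e1}) to $\mathbf X^\eta$. The terms with $j\geq2$ are $O_P(1)$, as these samples are i.i.d. For the same reason, $\widehat m-\pi_1\widehat m_1=(1-\pi_1)m+O_P(n^{-1/2})$. We also have $\Vert S_{n_1}(\xi^{(1)})\Vert=O(\sqrt n)$ by (\ref{basic}), and $S_{n_1}(Y^{(1)})=\beta S_{n_1}(\eta)+O_P(1)$ by (\ref{mod}). Thus
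\[
\sqrt n\,\T_{n,k}=-2\kappa\beta\,\pi_1^{-1/2}(1-\pi_1)\,S_{n_1}(\eta)+O_P(1).
\]
Along $n_1=r_l$, the variable $S_{n_1}(\eta)$ is symmetric and its modulus tends to infinity in probability, while $\widehat\sigma$ is bounded. So the rejection probability tends to $1/2$. This proves the last assertion of the theorem, and shows that (ii) implies $(\mathscr W_2)$.

Suppose finally that $(\mathscr W_2)$ holds and $(\mathscr W_1)$ fails. Since $|c_r(h)|\leq c_r(0)$, there is a subsequence along which $c_r(h)\to c(h)$ for every $h$, with $c(h_0)\neq0$ for some $h_0\geq1$. Take independent fair signs $\varepsilon_t$ and put $\eta_t=(\varepsilon_t+\mathrm{sgn}(c(h_0))\,\varepsilon_{t-h_0})/2$. Then $X^\eta$ is $h_0$-dependent, so $\mathbf X^\eta\in\mathscr C_0$ and $Y^{(1)}\in\mathcal L_0$. By (\ref{mod}), the only nonzero autocovariance of $Y^{(1)}$ at a positive lag is $\mathrm{sgn}(c(h_0))\beta^2/4$, at lag $h_0$. We apply (\ref{e2}), with Lemma \ref{mart} for the first sample and Lindeberg's theorem for the others. When $n_1$ runs through the subsequence,
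\[
Z_n\cd\mathcal N\Big(0,\ 1+\frac{w_1^2\beta^2|c(h_0)|}{2\nu^2}\Big).
\]
Since $z_\alpha>0$, this contradicts (ii). \hfill$\square$

\subsection{Proof of Proposition \ref{ex}}

\noindent(a) We recall the classical estimates. Identify each word with its generating polynomial. The parallelogram law gives $|A_L|^2+|B_L|^2=2^{L+1}$ on the unit circle. For each $L$, the sequence is a concatenation of blocks $\pm A_L$ and $\pm B_L$ in alternation. Cutting its first $r$ terms according to the binary expansion of $r$, we get
\begin{equation}\label{rs1}
\Big|\sum_{t=1}^r\varepsilon_te^{\ii t\theta}\Big|\leq\sum_{L:\,2^L\leq r}2^{(L+1)/2}\leq5\sqrt r.
\end{equation}
The same identity says that the autocorrelations of $A_L$ and $B_L$ cancel at every lag $h\geq1$. Counting the products that straddle two blocks or lie in the last incomplete pair of blocks gives
\begin{equation}\label{rs2}
\frac1r\Big|\sum_{t=1}^{r-h}\varepsilon_t\varepsilon_{t+h}\Big|\leq h2^{-L}+\frac{2^{L+1}}r\quad\text{for every }L.
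\end{equation}
By (\ref{rs1}), $|\overline\varepsilon_r|\leq5/\sqrt r$. So $(\mathscr A_3)$ to $(\mathscr A_5)$ hold with $\kappa=\gamma/2$, and $a_{t,r}=(\varepsilon_t-\overline\varepsilon_r)/\sqrt r$. Then (\ref{rs1}) gives $|W_r|\leq10$, hence $(\mathscr W_2)$, and (\ref{rs2}) gives $(\mathscr W_1)$.

(b) Here $c_r(1)\to-1$ and $\Lambda_r\geq|W_r(\pi)|^2=r$.

(c) The strong law of large numbers gives the positive statements. By the law of the iterated logarithm, $W_r(\pi)=r^{-1/2}\sum_{t\leq r}(-1)^t\varepsilon_t+O(r^{-1/2})$ is almost surely unbounded. \hfill$\square$

\subsection{Proof of Theorem \ref{univ}}

\noindent(a) Under the four conditions, Lemma \ref{mart} with $X=Y$ shows that each $Y^D$ satisfies (\ref{clt}). So does $Y$, by (\ref{spec}), (\ref{dense}) and the approximation principle. The Rudin--Shapiro array satisfies the conditions by (\ref{rs1}) and (\ref{rs2}).

Conversely, apply (\ref{clt}) to independent fair signs $\varepsilon_t$. Then $\prod_t\cos(\lambda a_{t,r})\to e^{-\lambda^2/2}$ locally uniformly in $\lambda$. The product vanishes at $\lambda=\pi/(2a_r^*)$, so $a_r^*\to0$. Taking logarithms then gives $c_r(0)\to1$. The same argument applied to $Y_t=(\varepsilon_t+\varepsilon_{t-h})/\sqrt2$ gives $c_r(0)+c_r(h)\to1$. If the $W_r$ were not uniformly bounded, we could choose $r_l\to+\infty$ and $\theta_l\in[0,\pi]$ with $|W_{r_l}(\theta_l)|\geq4^l$. Lemma \ref{res}, with the single pair $(2^{-l},\theta_l)$ at level $l$, would then contradict (\ref{clt}).

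(b) The converse above only used bounded regular sequences, and these are weakly mixing. An array with the stated property would thus have uniformly bounded $W_r$, and Lemma \ref{weak} gives a contradiction. \hfill$\square$

\subsection{Proof of Proposition \ref{sharp}}

\noindent(a) By (\ref{spec}), expansion (\ref{e2}) holds. By Theorem \ref{univ}, it can be written $Z_n=R_n+Z_n'$, with $R_n=\sqrt n\,\T_n/\widehat\sigma\geq0$ and $Z_n'\cd\mathcal N(0,1)$. The stated condition means that $R_n=o_P(1)$, and so it is sufficient. Conversely, if $Z_n\cd\mathcal N(0,1)$, the nonnegative variable $\arctan Z_n-\arctan Z_n'$ has an expectation tending to $0$. As $Z_n$ and $Z_n'$ are tight, $R_n=o_P(1)$.

(b) By Theorem \ref{main} we may assume $(\mathscr W_2)$. On $I_q$ we have $|V_r|^2\leq\pi^24^{-q}2^{q/2}\Lambda_r$, so Lemma \ref{weak} applies. Let $g$ be the sequence it provides, put $\eta=\nabla g$, and consider $\mathbf X^\eta$. Since $\E\eta_0=0$ and $v_r(\eta)\leq r^{-3/2}$, the samples have the required properties, and (\ref{e2}) holds with first term $o_P(1)$.

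By (\ref{mod}), $S_r(Y^{(1)})=\beta S_r(\eta)+\sum_ta_{t,r}\langle e_t,m\rangle$. Given $\eta$, the last sum has independent centered terms of size $O(r^{-1/2})$. Its conditional variance is $\sum_ta_{t,r}^2\chi(\eta_t)$, where $\chi(z)$ is the variance of $m$ under $\mathbb Q_z$. By weak mixing, the absolute autocovariances of $\chi(\eta_t)$ tend to $0$ in Ces\`aro mean. Since $a_{t,r}^2=O(1/r)$, the conditional variance converges in $L^2$ to $\E\chi(\eta_0)=\nu^2-\beta^2\E\eta_0^2$. Conditioning on $\eta$ and putting $b=w_1\beta/\nu$, we obtain
\[
\E e^{\ii\lambda Z_n}=\E\big(e^{-\ii\lambda bS_{n_1}(\eta)}\big)\,e^{-\lambda^2(1-b^2\E\eta_0^2)/2}+o(1).
\]
Thus $Z_n\cd\mathcal N(0,1)$ would force $\eta$ to satisfy (\ref{clt}), contrary to the choice of $g$. \hfill$\square$

\subsection{Proof of Theorem \ref{rate}}

\noindent(a) On $\mathscr C(\delta_n)$, some pair satisfies $\Vert m_j-m_\ell\Vert\geq\delta_n/\sqrt s$, and $\E\Vert\widehat m_j-m_j\Vert^2\leq R^2n_j^{-1/2}$ for every $j$. Hence $\sqrt n\,\T_n\to+\infty$ in probability, uniformly on $\mathscr C(\delta_n)$. By Lemma \ref{bound}, the other terms of (\ref{e1}) are uniformly $O_P(1)$. Since $\widehat\sigma$ is bounded by a constant, the result follows.

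(b) Choose an increasing sequence $n(l)$ such that $b_l=\delta_{n(l)}/\Vert\psi\Vert$ satisfies $b_l^2\,(2l\,n(l))^{1/2}\leq4^{-l}$. In particular $\sum_lb_l\leq1$. Let $\zeta^1,\zeta^2,\dots$ be independent stationary sequences of fair signs, where $\zeta^l$ is redrawn at each time with probability $p_l=1/(l\,n(l))$ and otherwise keeps its value. Its autocovariances are $(1-p_l)^{|h|}$, so
\[
v_r(\zeta^l)\leq r^{1/2}\min\{1,2/(p_lr)\}\leq(2/p_l)^{1/2}.
\]
Put $\eta=\sum_lb_l\zeta^l$, and define $\eta^{l,\pm}$ by replacing $\zeta^l$ in this sum by the constant $\pm1$. All these sequences are causal and satisfy $N\leq1$ and, by dominated convergence, $v_r\to0$. By (\ref{mod}), the corresponding samples are admissible with $N\leq R$, and $\mathbf X^\eta\in\mathscr C_0$. For $\mathbf X^{\eta^{l,\pm}}$ we have
\[
\mathscr T=\big(1+(s-2)\rho_1\big)\,b_l^2\Vert\psi\Vert^2\geq\delta_{n(l)}^2,
\]
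so these two configurations belong to $\mathscr C(\delta_{n(l)})$.

With probability at least $1-1/l$, the sequence $\zeta^l$ is constant on $\{1,\dots,n(l)\}$. Therefore, at total size $n(l)$, the law of the data under $\mathbf X^\eta$ is within $1/l$ in total variation of the equal mixture of their laws under these two configurations. It follows that
\[
\inf_{\mathscr C(\delta_{n(l)})}\E\varphi_{n(l)}\leq\E_{\mathbf X^\eta}\,\varphi_{n(l)}+\frac1l,
\]
and the right side has upper limit at most $\alpha$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abadir, K.M., Distaso, W., Giraitis, L., Koul, H.L. (2014). Asymptotic normality for weighted sums of linear processes. \emph{Econometric Theory} 30.

Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \emph{Biometrika} 80.

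Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2020). Asymptotic normality of a generalized maximum mean discrepancy estimator. arXiv preprint.

Bj\"orklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

Chwialkowski, K., Sejdinovic, D., Gretton, A. (2014). A wild bootstrap for degenerate kernel tests. arXiv:1408.5404.

Cornfeld, I.P., Fomin, S.V., Sinai, Ya.G. (1982). \emph{Ergodic Theory}. Springer.

Durand, F., Schneider, D. (2002). Ergodic averages with deterministic weights. \emph{Ann. Inst. Fourier} 52.

Ghoshal, D., Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Gretton, A., Borgwardt, K.M., Rasch, M.J., Sch\"olkopf, B., Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.

Hall, P., Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

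Hannan, E.J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26.

Hindman, N. (1974). Finite sums from sequences within cells of a partition of $N$. \emph{J. Combin. Theory Ser. A} 17.

K\"unsch, H., Beran, J., Hampel, F. (1993). Contrasts under long-range correlations. \emph{Ann. Statist.} 21.

Leucht, A., Neumann, M.H. (2013). Dependent wild bootstrap for degenerate $U$- and $V$-statistics. \emph{J. Multivariate Anal.} 117.

Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \emph{Statist. Probab. Lett.} 156.

Peligrad, M., Utev, S. (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} 25.

Peligrad, M., Wu, W.B. (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38.

Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10.

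Shapiro, H.S. (1951). \emph{Extremal Problems for Polynomials and Power Series}. M.S. thesis, MIT.

\endgroup

\end{document}
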